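\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\DT}{\mathrm{DT}}
\newcommand{\Qs}{Q^{\ast}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OP}{O_{\mathrm P}}
\newcommand{\OmP}{\Omega_{\mathrm P}}
\newcommand{\ThP}{\Theta_{\mathrm P}}
\newcommand{\eps}{\varepsilon}
\let\geq\geqslant
\let\leq\leqslant

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Lower Bounds for Fitting a Graph to\\ One- and Two-Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Daitch, Kelner and Spielman fit a weighted graph to $n$ data points
  by minimizing a quadratic quality measure.  Cheng, Cheong, Lee and
  Ren observed in experiments that, in the plane, little is lost by
  allowing only Delaunay edges, and suggested that this might be
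  provable.  We show that the restriction loses a factor
  of~$\Theta(n^2)$ in the worst case.  Even for uniformly random points
  in a disk, it loses a factor of order~$\sqrt n/\log n$ in
  probability, and a constant factor requires Delaunay edges of
  order~$n^{1/5}$, which is tight up to logarithmic factors.  We also
  answer the question of Cheng et al.\ about their dynamic program for
  points on a line: for every~$n\geq 3$, its last function can
  have~$2^{n-2}$ linear pieces, the largest number possible.
\end{abstract}

\section{Introduction}

Graph-based methods for clustering, classification and regression begin
by turning a set of data points into a weighted graph.  One can connect
the points by a proximity rule, which is fast, or one can search for
the graph that fits the points best, which is slow.  A natural
compromise is to take the edges from a proximity graph and to optimize
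only their weights.  We determine the price of this compromise for the
Delaunay triangulation.

The notion of fit is due to Daitch, Kelner, and Spielman~\cite{dks}.
Let $P=\{p_1,\dots,p_n\}$ consist of $n\geq2$ distinct points
in~$\Reals^d$.  Symmetric weights $w_{ij}\geq0$ with $w_{ii}=0$ are
\emph{feasible} if $\sum_j w_{ij}\geq1$ for every~$i$.  Their quality
measure, which is to be minimized, is
\[
Q=\sum_{i=1}^n\|\vec v_i\|^2,\qquad\text{where}\quad
\vec v_i=\sum_{j=1}^n w_{ij}(p_j-p_i).
\]
We write $\Qs$ for the minimum over all feasible weights, and $Q(G)$
for the minimum when only the edges of a graph~$G$ may have positive
weight.

Daitch et al.\ proved that some optimal graph has at most $(d+1)n$
edges, and that for $d=2$ some optimal graph is planar.  The quadratic
program nevertheless has $\binom n2$ variables.  Cheng, Cheong, Lee,
and Ren~\cite{cclr} showed that for $d=1$ the edges between consecutive
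points suffice, and computed their weights in $O(n^2)$ time on the
Real-RAM.  These edges form the one-dimensional Delaunay
triangulation.  For a Delaunay triangulation~$\DT$ in the plane, Cheng
et al.\ found $Q(\DT)$ to be very close to~$\Qs$ in experiments, and
raised the possibility of a provable approximation.  They also asked
whether the piecewise linear functions in their dynamic program can
have exponentially many pieces; a theorem prover had produced extremal
inputs up to~$n=10$.  We know of no later work that answers either
question.

Two examples indicate why Delaunay edges can be a poor choice.  If $P$
is a regular polygon and each side has weight~$1/2$, the two terms of
each~$\vec v_i$ almost cancel.  The same holds for three concentric
polygons.  But if they are close together and the middle one is rotated
by half a step, then every Delaunay edge at a middle point leads to
another polygon.  Some points of the outer or inner polygon are then
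pulled sideways, and nothing can cancel all of this pull.

For random points, the same thing happens at the boundary of the data.
A typical point near the boundary has no Delaunay edge that is almost
parallel to it, so a pull across the boundary must be absorbed by the
roughly~$\sqrt n$ outermost points.  An unrestricted graph can use
edges that become longer and more nearly parallel to the boundary as
they approach it.  For a disk we obtain such edges by lifting the
points to a hemisphere.

Some of our tools are known.  The duality between edge weights and
expansive motions is used in rigidity theory~\cite{cdr}.  Weights given
by the lengths of Voronoi edges are classical~\cite{bs,cfl}, and
Izmestiev and Lam~\cite{il} study spherical weights closely related to
ours.  Laplacians with prescribed kernel weights are known to behave
differently at the boundary of the data~\cite{bqwz}; our lower bounds
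hold for every choice of weights.  Solution paths with exponentially
many pieces are known for support vector machines~\cite{gjm} and, by a
doubling construction, for the lasso~\cite{my}.  Those examples use
data of growing dimension, whereas here only the gaps between points on
a line can be chosen.

We show that the worst-case value of $Q(\DT)/\Qs$ in the plane
is~$\Theta(n^2)$.  The upper bound needs only one nearest-neighbor edge
per point, so the other Delaunay edges do not improve the order of the
guarantee.  Our main result concerns uniformly random points, where all
bounds hold in probability.  In a disk, the ratio is of
order~$\sqrt n/\log n$, and in any fixed convex polygon it is at least
of order~$\sqrt n/\log^2n$.  Adding a few more edges does not help.
Let $D_k$ be the graph of \emph{Delaunay edges of
  order~$k$}~\cite{ghk}: it joins two points if some circle through
them has at most $k$ points of~$P$ strictly inside.  It contains $\DT$
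and the $k$-nearest-neighbor graph.  For random points in a disk, we
show that the order~$k$ needed for a constant ratio is $n^{1/5}$, up to
logarithmic factors.  Finally, we give explicit points on a line for
which the number of pieces in the dynamic program of Cheng et al.\
doubles at every step.

\section{Bounding the quality measure}

From here until Section~\ref{sec:line}, $P$ lies in the plane.  We
denote by $B(p,t)$ the closed disk with center~$p$ and radius~$t$.  Our
lower bounds come from the following form of weak duality.

\begin{lemma}
  \label{lem:dual}
  Let $u_1,\dots,u_n\in\Reals^2$ and $\zeta_1,\dots,\zeta_n\geq0$
  satisfy $\langle u_i-u_j,p_i-p_j\rangle\geq\zeta_i+\zeta_j$ for every
  edge $p_ip_j$ of~$G$.  Then
  $Q(G)\cdot\sum_i\|u_i\|^2\geq(\sum_i\zeta_i)^2$.
\end{lemma}
\begin{proof}
  For feasible weights on~$G$,
  \[
  -\sum_i\langle u_i,\vec v_i\rangle
  =\sum_{i<j}w_{ij}\langle u_i-u_j,p_i-p_j\rangle
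  \geq\sum_i\zeta_i\sum_jw_{ij}\geq\sum_i\zeta_i.
  \]
  Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}
  \label{lem:layer}
  Let $g(x)$ be the distance from~$x$ to a nonempty closed convex
  set~$C$.  Suppose that at most $N$ points of~$P$ lie outside~$C$,
  that $g\leq H$ on~$P$, and that at least $M$ points $p\in P$ satisfy
  $|g(p)-g(q)|\geq\tau>0$ for all their neighbors~$q$ in~$G$.  Then
  \[
  Q(G)\geq\frac{M^2\tau^4}{4NH^2}.
  \]
\end{lemma}
\begin{proof}
  Let $\bar p_i$ be the point of~$C$ nearest to~$p_i$, and let
  $u_i=p_i-\bar p_i$, so that $\|u_i\|=g(p_i)$.  By convexity,
  $\langle u_i,\bar p_i-\bar p_j\rangle\geq0$ for all $i$ and~$j$.
  Hence
  \[
  \langle u_i-u_j,p_i-p_j\rangle\geq\|u_i-u_j\|^2
  \geq(g(p_i)-g(p_j))^2.
  \]
  Apply Lemma~\ref{lem:dual} with $\zeta_i=\tau^2/2$ at the
  distinguished points and $\zeta_i=0$ elsewhere.
\end{proof}

Our upper bounds for random points use Voronoi diagrams, together with
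the fact that the outer unit normal of a convex body integrates to zero
over its boundary.  The next two observations will be applied to
Voronoi cells.

\begin{lemma}
  \label{lem:voronoi}
  Let $e$ be a segment of length~$|e|$ on the bisector of two points
  $q,q'\in\Reals^2$, and let $w=|e|/\|q'-q\|$.  Then
  \begin{enumerate}
  \item[(a)] $w(q'-q)$ is $|e|$ times the unit normal of~$e$ that
    points away from~$q$;
  \item[(b)] $w\|q'-q\|^2$ is four times the area of the triangle
    spanned by $q$ and~$e$;
  \item[(c)] $w$ is at least half the angle that $e$ subtends at~$q$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The bisector is orthogonal to $q'-q$ and has distance
  $h=\|q'-q\|/2$ from~$q$.  So the triangle has area $|e|h/2$, and the
  angle is at most~$|e|/h$.
\end{proof}

\begin{lemma}
  \label{lem:square}
  Let $f\geq0$ be a measurable function on a set of finite
  measure~$A$.  If $\{f\leq s\}$ has measure at most~$\gamma s$ for
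  every $s>0$, then $A^2\leq2\gamma\int f$.
\end{lemma}
\begin{proof}
  We have $\int f\geq\int_0^{A/\gamma}(A-\gamma s)\,ds=A^2/(2\gamma)$.
\end{proof}

\section{Delaunay edges in the worst case}

We first show that the ratio is bounded in terms of~$n$ alone.

\begin{lemma}
  \label{lem:nn}
  Let $G$ join each point of~$P$ to one of its nearest neighbors.  Then
  $Q(\DT)\leq Q(G)\leq49n^2\Qs$.
\end{lemma}
\begin{proof}
  The closed disk that has an edge of~$G$ as its diameter contains no
  third point, so $G\subseteq\DT$.  Let $r$ be the largest
  nearest-neighbor distance, attained at~$p_1$, say.  Two points that
  choose the same neighbor subtend an angle of at least~$\pi/3$ there,
  so $G$ has maximum degree at most seven.  Unit weights therefore give
  $Q(G)\leq49nr^2$.

  Set $u_1=0$ and $\zeta_1=r$, and for $j>1$ set
  $u_j=(p_j-p_1)/\|p_j-p_1\|$ and $\zeta_j=0$.  For $i,j>1$ we have
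  $\langle u_j-u_1,p_j-p_1\rangle\geq r$ and
  \[
  \langle u_i-u_j,p_i-p_j\rangle
  =(\|p_i-p_1\|+\|p_j-p_1\|)(1-\langle u_i,u_j\rangle)\geq0.
  \]
  Lemma~\ref{lem:dual}, applied to the complete graph, gives
  $\Qs\geq r^2/n$.
\end{proof}

\begin{lemma}
  \label{lem:rings}
  For every $n\geq16$, there are $n$ points with
  $Q(D_0)/\Qs=\Omega(n^2)$.
\end{lemma}
\begin{proof}
  Choose $m\geq4$ with $n-3m\in\{0,2,4\}$.  Let $\theta=\pi/m$ and
  $h=\frac12\sin\theta$.  For each $j$ modulo~$m$, place a \emph{middle
    point}~$b_j$ at radius~$1$ and polar angle~$2j\theta$, and points
  $a_j$ and~$c_j$ at polar angle $(2j+1)\theta$ and radii $1-h$
  and~$1+h$.  Place the remaining points in pairs very close to the
  origin.

  Give weight~$1/2$ to the sides of the three regular $m$-gons, and
  weight~$1$ to the extra pairs.  At a polygon vertex,
  $\vec v_i=-(2\sin^2\theta)p_i$.  Since $h^2\leq1/8$, the polygons
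  contribute $4m(3+2h^2)\sin^4\theta\leq13m\sin^4\theta$ to~$Q$.  So
  $\Qs\leq14m\sin^4\theta$ if the extra points are close enough to the
  origin.

  We claim that $D_0$ has no edge between two middle points.  A disk
  $B(z,t)$ with two middle points on its boundary contains one of the
  two arcs of the unit circle between them.  It thus contains $b_j$ and
  $b_{j+1}$ for some~$j$.  The midpoint~$o$ of $b_jb_{j+1}$ lies on the
  segment~$a_jc_j$, because $1-\cos\theta=\sin\theta\tan(\theta/2)<h$.
  Let $f(x)=\|x-z\|^2-t^2$.  If $o$ lies on a segment~$xx'$, then
  interpolating $f$ linearly between $x$ and~$x'$ gives the value
  $f(o)+\|o-x\|\,\|o-x'\|$ at~$o$.  For the segment $b_jb_{j+1}$ this
  shows that $f(o)+\sin^2\theta\leq0$.  For the segment~$a_jc_j$, the
  interpolated value is then at most $f(o)+h^2<0$.  So $a_j$ or~$c_j$
  lies strictly inside the disk, which proves the claim.

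  We can now apply Lemma~\ref{lem:layer} to the middle points, with
  $C=B(0,1-h)$, $M=m$, $N=2m$, $H=2h$, and $\tau=h$.  It gives
  $Q(D_0)\geq mh^2/32=m\sin^2\theta/128$.  Hence
  $Q(D_0)/\Qs\geq1/(1792\sin^2\theta)\geq m^2/(1792\pi^2)$.
\end{proof}

Every Delaunay triangulation is contained in~$D_0$, so it does not
matter how cocircular points are triangulated.

\begin{theorem}
  \label{thm:worst}
  The supremum of $Q(\DT)/\Qs$ over all sets of $n$ points in the plane
  is~$\Theta(n^2)$.
\end{theorem}

\section{Delaunay edges on random points}

In this section, the points of~$P$ are drawn independently and
uniformly from a fixed compact convex set~$K$ with nonempty interior.
Translating and scaling do not affect ratios of quality measures, so we
assume that $B(0,1)\subseteq K\subseteq B(0,\rho)$.  Hidden constants
may depend on~$K$.

We write $X=\OP(a_n)$ if for every $\delta>0$ there is a constant~$c>0$
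such that $\Pr[X\leq c\,a_n]\geq1-\delta$ for all large~$n$.  We define
$\OmP$ in the same way with $X\geq c\,a_n$, and $\ThP$ means both.  By
Markov's inequality, a nonnegative~$X$ is~$\OP(\Ex X)$.

\subsection{The restricted optimum}

We will twice use the following fact: the part of the boundary of a
convex set that lies in a disk of radius~$t$ has length at
most~$2\pi t$.  Indeed, it lies on the boundary of a convex subset of
the disk.

\begin{lemma}
  \label{lem:dk}
  If $1\leq k=o(n)$, then $Q(D_k)=\OmP(k^{-5/2}n^{-1/2})$.
\end{lemma}
\begin{proof}
  Fix a small $\eps\in(0,1)$; the hidden constants in this proof do not
  depend on it.  Let
  \[
  \ell=\sqrt{k/(\eps n)}\qquad\text{and}\qquad
  \tau=\eps/(n\ell)\leq\ell.
  \]
  For large~$n$ we have $\ell<1/3$.  Let $C=(1-3\ell)K$, let $g$ be the
  distance to~$C$, and let $F=(1-\ell)K\setminus(1-2\ell)K$.  Then
  $g\leq3\rho\ell$ on~$K$.  Since $B(0,\ell)\subseteq\ell K$, every
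  $p\in F$ satisfies $B(p,\ell)\subseteq K$ and $g(p)>\ell$.

  For $p\in P\cap F$, cut $B(p,\ell/2)$ into six open sectors of
  angle~$\pi/3$, with fixed directions.  Call $p$ \emph{good} if
  \begin{enumerate}
  \item[(i)] each sector contains more than $k$ points of~$P$, and
  \item[(ii)] no other point $q\in P\cap B(p,\ell)$ has
    $|g(p)-g(q)|<\tau$.
  \end{enumerate}
  A disk of diameter at least~$\ell$ with $p$ on its boundary contains
  an open sector with apex~$p$, radius~$\ell/2$, and angle~$2\pi/3$,
  and hence one of the six sectors.  So by~(i), all neighbors of a good
  point~$p$ in~$D_k$ lie in $B(p,\ell)$.  By~(ii), each such
  neighbor~$q$ has $|g(p)-g(q)|\geq\tau$.

  Condition on the position of a point $p_i\in F$.  The number of
  points in one of its sectors is binomial with mean $\Omega(k/\eps)$.
  By Chebyshev's inequality, (i) fails with probability~$O(\eps)$.
  Next, $\|\nabla g\|=1$ outside~$C$, and for $s>0$ the level set
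  $\{g=s\}$ bounds a convex set.  Since $g(p_i)>\tau$, the coarea
  formula shows that the region excluded in~(ii) has area at most
  $2\tau\cdot2\pi\ell=4\pi\eps/n$.  So (ii) also fails with
  probability~$O(\eps)$.

  A random point lies in~$F$ with probability
  $2\ell-3\ell^2\in[\ell,2\ell]$, and outside~$C$ with probability at
  most~$6\ell$.  As $n\ell\to\infty$, with probability $1-o(1)$ there
  are at least $n\ell/2$ points in~$F$ and at most $7n\ell$ points
  outside~$C$.  The expected number of points in~$F$ that are not good
  is $O(\eps n\ell)$, so their number exceeds $n\ell/4$ with
  probability~$O(\eps)$.  Thus, with probability $1-O(\eps)-o(1)$,
  Lemma~\ref{lem:layer} applies with $M=n\ell/4$, $N=7n\ell$, and
  $H=3\rho\ell$.  It gives
  \[
  Q(D_k)=\Omega(\eps^4n^{-3}\ell^{-5})
  =\Omega(\eps^{13/2}k^{-5/2}n^{-1/2}).\qedhere
  \]
\end{proof}

\begin{lemma}
  \label{lem:dt}
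  $Q(\DT)=\ThP(n^{-1/2})$.
\end{lemma}
\begin{proof}
  The lower bound follows from Lemma~\ref{lem:dk}, since
  $\DT\subseteq D_1$.

  For the upper bound, let $V_i$ be the Voronoi cell of~$p_i$,
  intersected with~$K$.  Let $w_{ij}$ be the length of $V_i\cap V_j$
  divided by $\|p_i-p_j\|$.  Only edges of~$\DT$ receive positive
  weight.  Let $r(y)$ be the distance from~$y$ to~$P$.  With
  probability $1-o(1)$ we have $r<1/2$ on all of~$K$, and we assume
  this when checking feasibility.

  The rays from~$p_i$ that meet $B(0,1/2)$ fill an angle of at
  least~$1/\rho$.  Each stays in~$K$ for a length of at least~$1/2$, so
  it leaves~$V_i$ through a Voronoi edge.  By
  Lemma~\ref{lem:voronoi}(c), $\sum_jw_{ij}\geq1/(2\rho)$.  The weights
  thus become feasible when multiplied by~$2\rho$.

  Let $L_i$ be the length of $V_i\cap\partial K$.  Since the outer
  normal of~$V_i$ integrates to zero, Lemma~\ref{lem:voronoi}(a) gives
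  $\|\vec v_i\|\leq L_i$.  We apply Lemma~\ref{lem:square} to the
  function~$r$ on $V_i\cap\partial K$, with $\gamma=2\pi$, and obtain
  \[
  \sum_i\|\vec v_i\|^2\leq\sum_iL_i^2\leq4\pi\int_{\partial K}r.
  \]
  For $y\in K$ and $t\leq2\rho$, shrinking $K$ towards~$y$ by the
  factor $t/(2\rho)$ gives a subset of $K\cap B(y,t)$.  So
  $\Pr[r(y)>t]\leq\exp(-nt^2/(4\rho^2))$, and $\Ex\,r(y)=O(n^{-1/2})$
  uniformly in~$y$.  The integral is therefore $\OP(n^{-1/2})$.
\end{proof}

\subsection{The unrestricted optimum in a disk}

Let $K=B(0,1)$, and let $S=\{y\in\Reals^3:\|y\|=1,\ y_3\geq0\}$.  We
lift each point to
\[
\hat p_i=(p_i,z_i)\in S,\qquad\text{where}\quad z_i=\sqrt{1-\|p_i\|^2}.
\]
Distances between points of~$S$ are measured in~$\Reals^3$.  With this
convention, a cap of radius $t\leq2$ on the unit sphere has
area~$\pi t^2$.  Let $r(y)$ now denote the distance from $y\in S$ to
the nearest lifted point, and let $V_i\subseteq S$ be the Voronoi cell
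of~$\hat p_i$.  The set $V_{ij}=V_i\cap V_j$ lies on a great circle.
We define the \emph{hemisphere weights} by
\[
w_{ij}=\frac{\text{length of }V_{ij}}{\|\hat p_i-\hat p_j\|}.
\]
The next lemma does not use randomness.

\begin{lemma}
  \label{lem:hemi}
  For any $n\geq2$ points in the open unit disk, the hemisphere weights
  are feasible, and their quality measure is at most $8\pi\int_Sr^2$.
\end{lemma}
\begin{proof}
  Let $A_i$ be the area of~$V_i$.  The cone
  $\{sy:0\leq s\leq1,\ y\in V_i\}$ is the part of the unit ball where
  $x_3\geq0$ and $\langle x,\hat p_j-\hat p_i\rangle\leq0$ for all~$j$.
  Its boundary consists of~$V_i$, possibly a piece of the plane
  $x_3=0$, and a circular sector over each arc~$V_{ij}$.  The area of
  this sector is half the length of the arc, so the outer normal
  integrates to $\frac12w_{ij}(\hat p_j-\hat p_i)$ over it.  The
  integral over the whole boundary is zero.  Taking its first two
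  coordinates, to which the plane $x_3=0$ contributes nothing, we find
  \[
  \tfrac12\vec v_i=-\int_{V_i}(y_1,y_2)\,dy.
  \]
  Hence $\|\vec v_i\|\leq2A_i$.  Lemma~\ref{lem:square}, with $f=r^2$
  and $\gamma=\pi$, gives $A_i^2\leq2\pi\int_{V_i}r^2$.  The bound
  on~$Q$ follows.

  For feasibility, we measure longitude around the axis through
  $\pm\hat p_i$.  Let $\alpha_{ij}$ be the measure of the set of
  longitudes that occur on~$V_{ij}$.  Every meridian from $\hat p_i$
  to~$-\hat p_i$ leaves~$V_i$, either at a point of some~$V_{ij}$ or at
  a point with $y_3=0$.  If two opposite meridians both leave at points
  with $y_3=0$, then these two points are antipodal.  Both satisfy
  $\langle y,\hat p_j-\hat p_i\rangle\leq0$ for all $j\neq i$, so both
  satisfy it with equality and lie on~$V_{ij}$.  Thus at least one of
  any two opposite meridians meets some~$V_{ij}$, and
  $\sum_j\alpha_{ij}\geq\pi$.

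  For $y\in V_{ij}$, the distance from~$y$ to the axis equals the
  distance from~$\hat p_i$ to the line through $\pm y$.  That line lies
  in the bisecting plane of $\hat p_i$ and~$\hat p_j$, so the distance
  is at least $\|\hat p_i-\hat p_j\|/2$.  The length of~$V_{ij}$ is
  therefore at least $\alpha_{ij}\|\hat p_i-\hat p_j\|/2$, and
  $\sum_jw_{ij}\geq\pi/2>1$.
\end{proof}

A lifted random point has density $y_3/\pi$ with respect to area
on~$S$.  Let $\mu(y,t)$ be the probability that it lies at distance
less than~$t$ from $y\in S$.  For $0<t\leq2$,
\begin{equation}
  \label{eq:cap}
  t^2(y_3+t)/288\;\leq\;\mu(y,t)\;\leq\;t^2(y_3+t).
\end{equation}
The upper bound is immediate.  For the lower bound, move from~$y$
towards $(0,0,1)$ along an arc of length~$t/2$, stopping early if
$(0,0,1)$ is reached.  The endpoint~$y'$ has
$y'_3\geq\max\{y_3,\sin(t/2)\}\geq\max\{y_3,t/3\}\geq(y_3+t)/4$.  The
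cap of radius~$t/6$ around~$y'$ lies at distance less than~$t$
from~$y$, and the density on it is at least $y'_3/(2\pi)$.  So
$\mu(y,t)\geq t^2y'_3/72$.

\begin{lemma}
  \label{lem:disk}
  If $K$ is the unit disk, then both $\Qs$ and the quality measure of
  the hemisphere weights are $\ThP((\log n)/n)$.
\end{lemma}
\begin{proof}
  By~\eqref{eq:cap}, $\Pr[r(y)^2>s]\leq\exp(-nsy_3/288)$, so
  $\Ex\,r(y)^2\leq\min\{4,288/(ny_3)\}$.  The part of~$S$ between
  heights $z$ and $z+dz$ has area $2\pi\,dz$.  Hence
  \[
  \Ex\int_Sr^2\leq2\pi\int_0^1\min\Big\{4,\frac{288}{nz}\Big\}\,dz
  =O\Big(\frac{\log n}n\Big),
  \]
  and Lemma~\ref{lem:hemi} gives the upper bound.

  It remains to bound $\Qs$ from below.  Let $s_i$ be the distance
  from~$\hat p_i$ to the nearest other lifted point, and set
  $u_i=p_i/z_i$ and $\zeta_i=s_i^2/(2z_i)$.  Using
  $\|p_i\|^2=1-z_i^2$, we get for all $i\neq j$
  \begin{align*}
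  \langle u_i-u_j,p_i-p_j\rangle
  &=\Big(\frac1{z_i}+\frac1{z_j}\Big)
    \big(1-\langle p_i,p_j\rangle-z_iz_j\big)\\
  &=\Big(\frac1{z_i}+\frac1{z_j}\Big)\frac{\|\hat p_i-\hat p_j\|^2}2
  \;\geq\;\zeta_i+\zeta_j.
  \end{align*}
  By Lemma~\ref{lem:dual}, it suffices to show that
  $\sum_i\|u_i\|^2=\OP(n\log n)$ and $\sum_i\zeta_i=\OmP(\log n)$.

  The variables $z_i^2$ are independent and uniform on~$[0,1]$.  With
  probability at least $1-1/n$, all of them are at least~$n^{-2}$.
  Since $\|u_i\|^2\leq z_i^{-2}$ and
  $\Ex\min\{z_i^{-2},n^2\}=1+2\ln n$, the first claim follows.

  For the second claim, let $X_i=z_i^{-2}$ if $z_i\geq n^{-1/3}$, and
  $X_i=0$ otherwise.  Then $\Ex X_i=\frac23\ln n$ and
  $\Ex X_i^2\leq n^{2/3}$.  By Chebyshev's inequality,
  $\sum_iX_i\geq\frac12n\ln n$ with probability $1-o(1)$.  Fix
  $\eps\in(0,1)$, and call $i$ \emph{crowded} if $z_i\geq n^{-1/3}$ and
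  $s_i^2<\eps/(nz_i)$.  For $z_i\geq n^{-1/3}$ we have
  $\eps/(nz_i)\leq z_i^2$.  So by~\eqref{eq:cap} and a union bound, $i$
  is crowded with probability at most~$2\eps$, whatever the position
  of~$p_i$.  By Markov's inequality, the sum of~$X_i$ over the crowded
  indices exceeds $\frac14n\ln n$ with probability at most~$6\eps$.
  Every other index has $\zeta_i\geq\eps X_i/(2n)$.  Hence
  $\sum_i\zeta_i\geq\frac\eps8\ln n$ with probability at least
  $1-6\eps-o(1)$.
\end{proof}

\subsection{Delaunay edges of higher order}

We now bound the order of the edges that the hemisphere weights use.
We need a standard consequence of the relative deviation inequalities
of Vapnik and Chervonenkis~\cite[Theorem~5.1]{bbl}.  For $n$ independent
samples from a distribution on $\Reals^2$ or~$\Reals^3$, with
probability $1-o(1)$ every open or closed ball of probability~$\mu$
contains at least $n\mu/2-c_0\log n$ and at most $2n\mu+c_0\log n$
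samples.  Here $c_0$ is an absolute constant.

\begin{lemma}
  \label{lem:order}
  There is a constant~$c_1$ such that, if $K$ is the unit disk, then
  with probability $1-o(1)$ every edge of positive hemisphere weight is
  a Delaunay edge of order at most $c_1n^{1/5}\log^{4/5}n$.
\end{lemma}
\begin{proof}
  Assume that the bounds above hold for the points and for their lifts.
  Let $w_{ij}>0$, pick $y\in V_{ij}$, and set $t=r(y)$ and $Z=y_3+t$.
  Then $\|p_i-p_j\|\leq2t$ and $z_i,z_j\leq Z$.  The open ball of
  radius~$t$ around~$y$ contains no lifted point, so
  by~\eqref{eq:cap},
  \[
  t^2Z\leq\eta:=576\,c_0(\log n)/n.
  \]
  We will find a closed disk that contains $p_i$ and~$p_j$ and whose
  intersection with~$K$ has area $O(\eta^{4/5})$.  It then contains
  $O(n\eta^{4/5}+\log n)=O(n^{1/5}\log^{4/5}n)$ points.  This proves
  the lemma, because a disk containing two points contains a disk whose
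  boundary passes through both.

  \paragraph{Case~1:} $t\leq Z^2$.  Then $t^{5/2}\leq\eta$.  The disk
  with diameter $p_ip_j$ has area at most $\pi t^2\leq\pi\eta^{4/5}$.

  \paragraph{Case~2:} $t>Z^2$.  Then $t\leq Z\leq\eta^{1/5}=o(1)$.
  Rotate the plane so that $p_i$ lies on the positive horizontal axis.
  As $\|p_i\|^2\geq1-Z^2$, for large~$n$ the coordinates $(x_1,x_2)$ of
  either point satisfy $x_1>0$ and $|x_2|\leq2t$, and so
  \[
  0\leq1-x_1\leq1-x_1^2\leq Z^2+4t^2\leq5Z^2.
  \]
  Let $\sigma=t^2/Z^2$.  The squared distance from either point to
  $(1+\sigma,0)$ is at most
  $(\sigma+5Z^2)^2+4t^2\leq\sigma^2+39t^2$.  Take the disk with this
  center and radius $\sqrt{\sigma^2+39t^2}$.  Its part with $x_1\leq1$
  fits in a rectangle of height $2\sqrt{39}\,t$ and width
  $39t^2/(2\sigma)=39Z^2/2$.  The area of this rectangle is $O(tZ^2)$,
  and $tZ^2=(t^2Z)^{1/2}Z^{3/2}\leq\eta^{4/5}$.
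\end{proof}

\subsection{The unrestricted optimum in a polygon}

The gap does not depend on the boundary being curved.  For a square,
the cosine function takes the place of the hemisphere.

\begin{lemma}
  \label{lem:polygon}
  If $K$ is a convex polygon, then $\Qs=\OP((\log^2n)/n)$.
\end{lemma}
\begin{proof}
  First let $K=[-1,1]^2$.  Let $T=[0,\pi]^2$ and
  $f(\alpha,\beta)=(\cos\alpha,\cos\beta)$, and write $p_i=f(q_i)$ with
  $q_i$ in the interior of~$T$.  Let $V_i$ be the Voronoi cell of~$q_i$
  within~$T$, let $A_i$ be its area, and let $r(y)$ be the distance
  from~$y$ to the nearest~$q_i$.  Let $w_{ij}$ be the length of
  $V_i\cap V_j$ divided by $\|q_i-q_j\|$.

  With probability $1-o(1)$ we have $r<\pi/2$ on~$T$.  One of the four
  axis-parallel quadrants at~$q_i$ consists of rays that stay in~$T$
  for a length of at least~$\pi/2$.  These rays leave~$V_i$ through
  Voronoi edges, so $\sum_jw_{ij}\geq\pi/4$ by
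  Lemma~\ref{lem:voronoi}(c).  Doubling the weights makes them
  feasible.

  Each side~$e$ of~$V_i$ lies on the bisector of~$q_i$ and a
  point~$q_e$, which is either another~$q_j$ or the mirror image
  of~$q_i$ in a side of~$T$.  Let $w_e=|e|/\|q_e-q_i\|$.  Mirror images
  have $f(q_e)=f(q_i)$, so $\vec v_i=\sum_ew_e(f(q_e)-f(q_i))$, where
  the sum is over all sides.  By Lemma~\ref{lem:voronoi}(a) and~(b),
  \[
  \sum_ew_e(q_e-q_i)=0\qquad\text{and}\qquad
  \sum_ew_e\|q_e-q_i\|^2=4A_i.
  \]
  If we expand $f$ at~$q_i$, the linear terms cancel, and each
  remainder has norm at most $\|q_e-q_i\|^2/2$.  Hence
  $\|\vec v_i\|\leq2A_i$, and Lemma~\ref{lem:square} gives
  $\sum_i\|\vec v_i\|^2\leq8\pi\int_Tr^2$.

  The points~$q_i$ have density $\frac14\sin\alpha\sin\beta$.  By
  symmetry, consider $y=(\alpha,\beta)$ with $\alpha,\beta\leq\pi/2$.
  We have $r(y)\leq5$.  For $t\leq5$, the square $y+[0,t/5]^2$ lies in
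  $T\cap B(y,t)$, and the density on it is at least
  $\frac1{16}\sin\alpha\sin\beta$.  So
  $\Pr[r(y)>t]\leq\exp(-\Omega(nt^2\alpha\beta))$, and
  $\Ex\,r(y)^2=O(\min\{1,1/(n\alpha\beta)\})$.  This integrates to
  $O((\log^2n)/n)$, which proves the lemma for the square.

  A fixed invertible affine map changes the quality measure by at most
  a constant factor, so the lemma holds for parallelograms.  A triangle
  is the union of three parallelograms, each spanned by one vertex and
  the midpoints of the three sides.  So a convex polygon is the union
  of finitely many parallelograms.  With probability $1-o(1)$ each of
  them contains $\Omega(n)$ points, and given their number, these
  points are independent and uniform in it.  We fit weights in each
  parallelogram and add them up.  The sum is feasible, and $\sqrt Q$ is
  subadditive in the weights.
\end{proof}

Dividing the bounds of Lemmas~\ref{lem:dk} and~\ref{lem:dt} by those of
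Lemmas~\ref{lem:disk} and~\ref{lem:polygon}, and using
Lemma~\ref{lem:order}, we obtain our main result.

\begin{theorem}
  \label{thm:random}
  For $n$ independent uniform points in a disk,
  \[
  \frac{Q(\DT)}{\Qs}=\ThP\Big(\frac{\sqrt n}{\log n}\Big),
  \qquad\text{and}\qquad
  \frac{Q(D_k)}{\Qs}=\OmP\Big(\frac{\sqrt n}{k^{5/2}\log n}\Big)
  \quad\text{for $1\leq k=o(n)$}.
  \]
  The ratio $Q(D_k)/\Qs$ tends to infinity in probability if
  $k=o(n^{1/5}/\log^{2/5}n)$, and it is $\OP(1)$ if
  $k\geq c_1n^{1/5}\log^{4/5}n$.  For $n$ independent uniform points in
  a fixed convex polygon, $Q(\DT)/\Qs=\OmP(\sqrt n/\log^2n)$.
\end{theorem}

\section{Exponentially many pieces in one dimension}
\label{sec:line}

Now let $p_1<\dots<p_n$ be real numbers, and let $d_i=p_{i+1}-p_i$ and
$\xi_i=2d_id_{i+1}$.  For $2\leq i\leq n-1$, Cheng et al.\ define $R_i$
as the derivative of the function
\[
w_i\;\mapsto\;\min\Big(d_1^2w_1^2+
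\sum_{j=2}^i(d_jw_j-d_{j-1}w_{j-1})^2+d_i^2w_i^2\Big),
\]
where the minimum is over $w_1,\dots,w_{i-1}\geq0$ with $w_1\geq1$ and
$w_j+w_{j+1}\geq1$ for $2\leq j<i$.  We call a point of the graph
of~$R_i$ a \emph{vertex} if the slope changes there.

We use the following facts from~\cite[Theorem~2.1 and its
proof]{cclr}.  The function~$R_i$ is continuous, strictly increasing,
and piecewise linear on $[0,\infty)$, and $R_i(0)<0$.  The only vertex
of~$R_2$ is $(2d_1/d_2,\,6d_1d_2)$.  If $R_i^{-1}(0)<1$, then there is
a unique $x^\ast\in(0,1)$ with $x^\ast+R_i(x^\ast)/\xi_i=1$, and
\begin{equation}
  \label{eq:rec}
  R_{i+1}(x)=\begin{cases}
    -R_i(1-x)+(2\xi_i+4d_{i+1}^2)x-\xi_i&\text{for }0\leq x<1-x^\ast,\\
    4d_{i+1}^2x-\xi_iR_i^{-1}(\xi_ix)&\text{for }x\geq1-x^\ast.
  \end{cases}
\end{equation}
The number of pieces at most doubles in each
step~\cite[Section~3.1]{cclr}, so $R_i$ has at most $2^{i-1}$ pieces.

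For the gaps $1,4,6,8,10,\dots$, each $R_i$ has a vertex at
$(\frac12,\,4i(i+1))$, exactly where the recurrence folds it.  We
perturb these gaps so that each fold occurs just to the left of all
existing vertices.  Let
\begin{equation}
  \label{eq:gaps}
  d_1=1,\qquad d_i=2i(1-\delta_i)\quad\text{with}\quad
  \delta_i=100^{\,i-n}\qquad\text{for $2\leq i\leq n-1$}.
\end{equation}

\begin{lemma}
  \label{lem:pieces}
  For the gaps~\eqref{eq:gaps} and $2\leq i\leq n-1$, the
  function~$R_i$ has $2^{i-1}-1$ vertices.  Each has the form
  $\big(\frac12(1+s),\,4i(i+1)(1+t)\big)$ with
  $|s|,|t|\leq20\delta_i$.
\end{lemma}
\begin{proof}
  We use induction on~$i$.  The vertex of~$R_2$ has
  $s=\delta_2/(1-\delta_2)$ and $t=-\delta_2$.

  Assume the claim for some $i\leq n-2$, and let
  $\delta=\delta_{i+1}\leq1/100$.  We have $\xi_i=8i(i+1)\kappa$, where
  $\kappa=(1-\delta_i)(1-\delta)\in[1-1.01\delta,\,1-\delta]$.  Let
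  $(x,y)$ be a vertex of~$R_i$.  Its parameters satisfy
  $|s|,|t|\leq\delta/5$, so
  \begin{equation}
    \label{eq:ratio}
    2y/\xi_i=(1+t)/\kappa\in[1+4\delta/5,\,1+2\delta].
  \end{equation}
  Since $x<1$ and $y>0$, we have $R_i^{-1}(0)<1$, and \eqref{eq:rec}
  applies.  By~\eqref{eq:ratio}, $x+y/\xi_i>1$, and so $x^\ast<x<1$.

  Each vertex $(x,y)$ of~$R_i$ therefore gives two vertices $(x',y')$
  of~$R_{i+1}$: a left one with $x'=1-x<1-x^\ast$, and a right one with
  $x'=y/\xi_i>1-x^\ast$.  There is one more vertex at $1-x^\ast$, since
  by~\eqref{eq:rec} all slopes to its left exceed $4d_{i+1}^2$ and all
  slopes to its right are smaller than $4d_{i+1}^2$.  This makes
  $2^i-1$ vertices.  It remains to bound their parameters, defined by
  $x'=\frac12(1+s')$ and $y'=4(i+1)(i+2)(1+t')$.

  For a left vertex, $s'=-s$, and dividing~\eqref{eq:rec} by $4(i+1)$
  gives
  \[
  (i+2)(1+t')=2(i+1)(1-\delta)^2(1-s)-i(1+t)-2i\kappa s.
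  \]
  As $|(1-\delta)^2(1-s)-1|\leq2.2\delta$, we get
  $(i+2)|t'|\leq4.4(i+1)\delta+0.6i\delta$, so $|t'|\leq5\delta$.

  For a right vertex, $0\leq s'\leq2\delta$ by~\eqref{eq:ratio}, and
  \[
  (i+2)(1+t')=2(i+1)(1-\delta)^2(1+s')-i\kappa(1+s).
  \]
  Both $(1-\delta)^2(1+s')$ and $\kappa(1+s)$ lie in $[1-2\delta,1]$,
  so $|t'|\leq4\delta$.

  Finally, $R_{i+1}$ is increasing, so both coordinates of the vertex
  at $1-x^\ast$ lie between those of a left and a right vertex.  All
  vertices thus have $|s'|,|t'|\leq5\delta\leq20\delta_{i+1}$.
\end{proof}

Multiplying all gaps by $100^{n-2}$ makes them integers, and only
multiplies each~$R_i$ by a constant.

\begin{theorem}
  \label{thm:line}
  For every $n\geq3$, there are $n$ points on a line, with integer
  coordinates of $O(n)$ bits, for which $R_i$ has exactly $2^{i-1}$
  linear pieces for all $2\leq i\leq n-1$.  An algorithm that lists the
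  pieces of these functions therefore needs $\Omega(2^n)$ time in the
  worst case.
\end{theorem}

\section{Conclusion}

On a line, Delaunay edges always suffice, but the dynamic program of
Cheng et al.\ cannot list its functions piece by piece and remain
polynomial.  In the plane, Delaunay edges lose a polynomial factor even
on random points in a disk or a convex polygon.  These bounds are
asymptotic, and we have not optimized the constants.  They are
compatible with good results on small inputs: $\sqrt n/\ln n$ is still
below five at $n=1000$.

Logarithmic gaps remain in the order~$k$ needed for a constant ratio in
a disk.  We have also not determined the exact order of~$\Qs$ for
polygons.  Lemma~\ref{lem:dt} holds for every planar convex body, so
the ratio would be $\ThP(\sqrt n/\log n)$ in general if
Lemma~\ref{lem:disk} extends to all of them.

The hemisphere weights come from a Voronoi diagram, need no
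optimization, and are within a factor $\OP(1)$ of the optimum for
random points in a disk.  We leave open whether a lifting computed from
the data can give a constant ratio on every planar point set.

\end{document}
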